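\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Sawtooth Turnpikes in Control-Affine Problems with Weakly State-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a state-dependent delay may be frozen at a steady state of a control-affine optimal control problem, as it may in linearized stability theory. We first prove a Goh-type condition for measurable local minimizers along which the delayed time increases at a positive rate. We then consider problems with one additive input that start at a steady state which is strictly dissipative for the frozen delay, with a matching terminal cost. If an explicit coupling constant is nonzero, this steady state is not locally optimal on any horizon longer than the delay. If, in addition, the linearization is stabilizable and one mixed second derivative of the pre-Hamiltonian vanishes, we determine what replaces it for weak state dependence and long horizons. We compute the leading term of the value and show that, at most times, every optimal trajectory is close to a sawtooth of explicit amplitude and period. The proof rests on a sharp weighted isoperimetric inequality. This inequality also gives the exact long-run cost of a scalar model outside the perturbative regime, for an arithmetic progression of delays.

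\medskip
\noindent\textbf{2020 AMS:} 49K21, 49N20; 34K35; 34K43; 93C23
\end{abstract}

\section{Introduction}
\subsection*{Our model and motivations}

Many systems with memory are operated near a steady state, and their delays vary with the state. Near an equilibrium it is customary to \emph{freeze} such a delay at its equilibrium value. For linearized stability this is rigorously justified. We ask whether it is also justified for optimality.

We work with the problem of Jiang, Mendico, Wei, Zeng and Zheng \cite{JMWZZ}, in which a Bolza cost is minimized along
\[
\dot x(s)=f\bigl(s,x(s),x(D(s)),\alpha(s)\bigr),\qquad D(s):=s-\tau(s,x(s)).
\]
In their minimum principle, the state dependence enters the adjoint equation through terms proportional to $\dot x(D(s))$. These vanish at a steady state, so the first-order conditions there are those of the frozen problem.

At the next order the two problems differ. If the steady state is the origin and $\tau(z)=\tau_0+\eta\sigma(z)$ with $\sigma(0)=0$, then formally
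\[
x(D(s))=x(s-\tau_0)-\eta\,\bigl(\sigma_z(0)\cdot x(s)\bigr)\,\dot x(s-\tau_0)+\cdots .
\]
For an oscillation of amplitude $\eps$ and speed of order one, the last term has size $\eta\eps$, while a quadratic state cost has size $\eps^2$. This suggests that, for control-affine problems, an arbitrarily weak state dependence can make fast oscillations profitable. We prove that it does, and we find the best oscillation.

\subsection*{Main results}

We begin with a necessary condition for control-affine problems with $C^1$ data and Lipschitz histories (Theorem~\ref{thm:goh}). Let $\alpha$ be a measurable local minimizer along which $\dot D$ has a positive lower bound, and let $\cH$ be the pre-Hamiltonian. For almost every $s$ such that $D(s)$ lies strictly between the initial time and $s$,
\[
\Bigl[\dot D(s)\,\cH_{ya}(s)h+\bigl(\tau_z(s)\cdot f_a(s)h\bigr)\cH_y(s)\Bigr]\cdot f_a(D(s))h'=0
\]
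whenever $\alpha(s)\pm h$ and $\alpha(D(s))\pm h'$ are admissible values. The second term is due to the state dependence. It is present even for a single additive input, where the first term vanishes.

Our main result concerns the systems $\dot x=F(x,x(D))+\alpha b$ with $\alpha\in[-a_-,a_+]$ and $\tau=\tau_0+\eta\sigma$. We start at a steady state that is strictly dissipative for the frozen delay, and we use the terminal cost that makes it optimal on every horizon when $\eta=0$. Suppose that
\[
\kappa:=(\cH_y\cdot b)(\sigma_z\cdot b)\neq0
\]
at the steady state. Then, for $\eta>0$, it is not locally optimal on any horizon $T>\tau_0$ (Corollary~\ref{cor:steady}). Suppose also that the linearization is stabilizable and that $b\cdot\cH_{zy}b=0$ at the steady state. The latter holds whenever the present and delayed states enter the data in separate summands. Theorem~\ref{thm:main} then gives, for the value $\rho_\eta(T)$,
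\[
\frac{\rho_\eta(T)}{\eta^2T}\longrightarrow-\frac{3}{16}\,\frac{\kappa^2\nu^2}{q}
\qquad\text{as }\eta\downarrow0,\ T\to\infty .
\]
Here $\nu$ is the harmonic mean of $a_-$ and $a_+$, and $q=\frac12b\cdot(\cH_{zz}+\cH_{yy})b$. No relation between $\eta$ and $T$ is required. Moreover, at most times every optimal trajectory is close, on the scale $\eta$, to a sawtooth of period $3|\kappa|\eta/q$. Periodicity is not imposed on the competitors, and the period does not depend on the control bounds.

The constant $3/16$ and the sawtooth come from a sharp isoperimetric inequality in the plane of the delayed and present states (Theorem~\ref{thm:iso}). Our last result applies this inequality to a scalar model with any $0<\eta<1$. We obtain two-sided bounds on the long-run cost, which coincide when $\tau_0$ lies in an explicit arithmetic progression (Theorem~\ref{thm:exact}).

\subsection*{Historical background}

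The freezing principle for stability was proved by Cooke and Huang \cite{CH}; see also \cite{BC,HKWW}. It is known that higher-order expansions contain derivatives of the perturbation. This is used in the computation of normal forms \cite{Sieber} and in the study of second-order dependence on parameters \cite{Hartung}.

The closest work in control is \cite{JMWZZ}, whose adjoint equation we use. The optimality conditions there are of first order, and the semiconcavity theory assumes strong convexity in the control, which excludes singular arcs. Goh's condition for ordinary systems with several inputs was found in \cite{Goh}. We follow the usual method of concentrating variations at Lebesgue points \cite[Chapter 20]{AS}. Singular controls with prescribed delays have also been studied; see, for example, \cite{GU}. For a constant delay, the first term of our condition is what Goh's condition suggests after the method of steps, and we claim no novelty for it.

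The link between dissipativity and steady turnpikes is developed in \cite{FKJB,TZ}. Whether periodic operation improves on a steady state is the subject of the $\Pi$-test \cite{BFG}, which Colonius extended to retarded systems with prescribed delays \cite{Col86,Col88}. Such tests are local: they detect an improvement without identifying the optimal regime. We know of no earlier determination of that regime for a state-dependent delay.

Two tools are borrowed from other subjects. To pass to the limit we use translation-invariant measures on rescaled profiles, an idea of Alberti and M\"uller \cite{AM}. Their model problem, from \cite{Muller}, selects a sawtooth through an interfacial energy, which is absent here. Our planar inequality is a weighted relative of the isoperimetric problem solved by Busemann \cite{Busemann}, and the comparison with a circumscribed polygon is classical in the unweighted case.

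\medskip
Section~\ref{sec:setting} fixes the assumptions, and Section~\ref{sec:goh} proves the necessary condition. Section~\ref{sec:iso} is devoted to the isoperimetric inequality. Section~\ref{sec:turnpike} contains the main theorem and the scalar model.

\section{Setting of the problem}\label{sec:setting}

Let $I=[t_0,T]$, and let $A\subset\R^m$ be nonempty, convex and compact. We write $\|\cdot\|$ for the Euclidean norm and $x_s(\theta)=x(s+\theta)$. Admissible controls are measurable maps into $A$. The variables $z$ and $y$ stand for the present and the delayed state.

\begin{assumption}\label{ass:standing}
The data have the following properties.
\begin{enumerate}
\item The functions $f(t,z,y,a)\in\R^n$ and $L(t,z,y,a)\in\R$ are affine in $a\in\R^m$. They are continuous together with their first derivatives in $(z,y)$. Moreover, $f$ is Lipschitz in $(z,y)$, uniformly on $I\times A$.
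\item The delay $\tau:I\times\R^n\to[0,\bar\tau]$ is $C^1$, and $\tau_z$ is bounded.
\item For each $w\in\operatorname{Lip}([-\bar\tau,0];\R^n)$ there are $g_z\in\R^n$ and $g_w\in L^\infty$ such that, for Lipschitz $\xi$ with $\|\xi\|_\infty\to0$,
\[
g(w(0)+\xi(0),w+\xi)-g(w(0),w)=g_z\cdot\xi(0)+\int_{-\bar\tau}^0g_w\cdot\xi+o\bigl(\|\xi(0)\|+\|\xi\|_1\bigr).
\]
\end{enumerate}
\end{assumption}

Given $t\in I$, a Lipschitz history $w$ and a control $\alpha$, the equation
\begin{equation}\label{eq:state}
\dot x(s)=f(s,x(s),y(s),\alpha(s)),\qquad y(s):=x(D(s)),\qquad x_t=w,
\end{equation}
has a unique solution on $[t-\bar\tau,T]$. It is bounded and Lipschitz uniformly in $\alpha$; see \cite[Section 2 and Lemma 3.2]{JMWZZ}. The cost and the pre-Hamiltonian are
\[
J(\alpha)=\int_t^TL(s,x(s),y(s),\alpha(s))\,ds+g(x(T),x_T),\qquad \cH=p\cdot f+L.
\]
We call $\alpha$ a \emph{local minimizer} if it minimizes $J$ among the admissible controls in some $L^\infty$-neighborhood of $\alpha$.

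The results on steady states concern the following autonomous case.

\begin{assumption}\label{ass:steady}
We have $t=0$, $w=0$, $m=1$ and $A=[-a_-,a_+]$ with $a_\pm>0$. The functions $F,\sigma,G$ below are $C^2$, bounded and Lipschitz, and they vanish at the origin.
\begin{enumerate}
\item $f(z,y,a)=F(z,y)+ab$ with $b\ne0$, and $\tau(z)=\tau_0+\eta\sigma(z)$ with $\eta\ge0$ and $\eta\|\sigma\|_\infty<\tau_0$. We take $\bar\tau=2\tau_0$.
\item (Strict dissipativity.) There are $\bar p\in\R^n$, $c_0>0$ and $U\in C^2$ such that $U(0,0)=0$ and, for all $(z,y,a)$,
\[
\cH(z,y,\bar p,a)=U(z,y)+G(y)-G(z),\qquad U(z,y)\ge c_0\min\{\|z\|^2,1\}.
\]
\item $g(z,w)=\bar p\cdot z+\int_{-\tau(z)}^0G(w(\theta))\,d\theta$.
\end{enumerate}
\end{assumption}

These data satisfy Assumption~\ref{ass:standing}. We write $\rho_\eta(T)=\inf_\alpha J(\alpha)$ and
\[
\kappa:=(G_z(0)\cdot b)(\sigma_z(0)\cdot b).
\]
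Since $\frac{d}{ds}\int_{D(s)}^sG(x)=G(x)-G(y)\dot D$ and $L=\cH-\bar p\cdot\dot x$, every control satisfies
\begin{equation}\label{eq:cost}
J(\alpha)=\int_0^TU(x,y)\,ds+\eta\int_0^TG(y)\,\frac{d}{ds}\sigma(x)\,ds .
\end{equation}
In particular, for the frozen delay $\rho_0(T)=0$ for every $T$, and $\alpha=0$ is the only optimal control.

\section{Optimality conditions on singular arcs}\label{sec:goh}

Let Assumption~\ref{ass:standing} hold. Fix a solution $(x,\alpha)$ of \eqref{eq:state} such that
\begin{equation}\label{eq:monotone}
\dot D\ge d>0\qquad\text{a.e. on }[t,T].
\end{equation}
Then $D$ has a Lipschitz inverse $\gamma$, and both maps preserve null sets. The notation $f_a(s)$, $\tau_z(s)$, $\cH_y(s)$, and so on, indicates evaluation along $(x,y,p,\alpha)$. Here $p$ solves the adjoint equation of \cite[Theorem 5.2]{JMWZZ},
\begin{equation}\label{eq:adjoint}
\begin{aligned}
-\dot p(s)={}&\cH_z(s)-\bigl(\dot x(D(s))\cdot\cH_y(s)\bigr)\tau_z(s)\\
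&+\mathbf 1_{\{s\le D(T)\}}\dot\gamma(s)\cH_y(\gamma(s))+\mathbf 1_{\{s\ge T-\bar\tau\}}g_w(s-T),
\end{aligned}
\end{equation}
with $p(T)=g_z$ and with $g_z,g_w$ taken at $x_T$. This linear equation has bounded coefficients and an advanced argument, so backward Picard iteration gives a unique Lipschitz solution.

At this level of regularity the second variation of $J$ need not exist. We use an increment formula instead. Let $\alpha+\beta$ be admissible, with trajectory $\tilde x$ and delayed time $\tilde D$. Set
\[
\xi=\tilde x-x,\qquad \xi^0(s)=\int_t^sf_a\beta,\qquad \zeta=\tilde x(\tilde D)-x(D),
\]
\[
R=\zeta-\xi(D)+(\tau_z\cdot\xi)\,\dot x(D).
\]

\begin{lemma}[Increment formula]\label{lem:increment}
Uniformly in $\beta$, we have
\begin{equation}\label{eq:xi}
\sup_{[t,T]}\|\xi-\xi^0\|\le\int_t^T\|\dot\xi-\dot\xi^0\|\le C\int_t^T\|\xi^0\|
\end{equation}
and, as $\sup\|\xi\|\to0$,
\begin{equation}\label{eq:increment}
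\begin{aligned}
J(\alpha+\beta)-J(\alpha)={}&\int_t^T\bigl[\cH_a\cdot\beta+\xi\cdot\cH_{za}\beta+\zeta\cdot\cH_{ya}\beta+\cH_y\cdot R\bigr]\,ds\\
&+o\Bigl(\|\xi(T)\|+\int_t^T\|\xi\|\Bigr).
\end{aligned}
\end{equation}
If $\|\xi\|\le\delta$ on a measurable set $S\subset[t,T]$, then, uniformly in $\beta$ and $S$,
\begin{equation}\label{eq:R}
\int_S\|R\|\le C\delta\int_t^T\|\dot\xi\|+o(\delta)\qquad\text{as }\delta\downarrow0.
\end{equation}
\end{lemma}

\begin{proof}
Since $\tilde x$ and $\tau$ are Lipschitz, $\|\zeta\|\le\|\xi(D)\|+C\|\xi\|$. As $\xi$ vanishes before $t$, \eqref{eq:monotone} gives $\int_t^s\|\zeta\|\le C\int_t^s\|\xi\|$. Because $f$ is affine in $a$, we also have $\|\dot\xi-\dot\xi^0\|\le C(\|\xi\|+\|\zeta\|)$. Gronwall's inequality yields \eqref{eq:xi}.

With $p$ fixed, the increment of the pre-Hamiltonian is
\[
\Delta\cH=\cH_a\cdot\beta+(\cH_z+\cH_{za}\beta)\cdot\xi+(\cH_y+\cH_{ya}\beta)\cdot\zeta+o(\|\xi\|+\|\zeta\|),
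\]
uniformly in $s$. The increment of $L$ is $\Delta\cH-p\cdot\dot\xi$. We integrate by parts, insert \eqref{eq:adjoint}, and change variables in the advanced term. This gives
\[
-\int_t^Tp\cdot\dot\xi+g_z\cdot\xi(T)+\int_{-\bar\tau}^0g_w\cdot\xi_T
=-\int_t^T\bigl[\cH_z\cdot\xi+\cH_y\cdot(\zeta-R)\bigr].
\]
Adding $\int\Delta\cH$ proves \eqref{eq:increment}.

Finally, write
\[
R=\bigl[\xi(\tilde D)-\xi(D)\bigr]+\bigl[x(\tilde D)-x(D)-(\tilde D-D)\dot x(D)\bigr]+\bigl[\tilde D-D+\tau_z\cdot\xi\bigr]\dot x(D).
\]
On $S$ we have $|\tilde D-D|\le C\delta$. The first term is bounded by the integral of $\|\dot\xi\|$ over the $C\delta$-neighborhood of $D(s)$. By Fubini's theorem and \eqref{eq:monotone}, it contributes at most $C\delta\int\|\dot\xi\|$. The second term is bounded by $C\delta\,\omega(D(s),C\delta)$, where
\[
\omega(r,\delta)=\sup_{0<|k|\le\delta}\frac{\|x(r+k)-x(r)-k\dot x(r)\|}{|k|}.
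\]
This function is bounded and tends to zero with $\delta$ for a.e.\ $r$, so dominated convergence applies. The third term is $o(\delta)$ because $\tau$ is $C^1$.
\end{proof}

For $a\in A$, let $K(a)=\{h\in\R^m:a\pm h\in A\}$. This set is convex, compact and symmetric.

\begin{theorem}[Goh condition across the delay]\label{thm:goh}
Let Assumption~\ref{ass:standing} hold, and let $\alpha$ be a local minimizer satisfying \eqref{eq:monotone}. Then, for a.e.\ $s$ with $t<D(s)<s$,
\begin{equation}\label{eq:goh}
\Bigl[\dot D(s)\,\cH_{ya}(s)h+\bigl(\tau_z(s)\cdot f_a(s)h\bigr)\cH_y(s)\Bigr]\cdot f_a(D(s))h'=0
\end{equation}
for all $h\in K(\alpha(s))$ and $h'\in K(\alpha(D(s)))$.
\end{theorem}

\begin{proof}
A measurable map with nonempty compact values has countably many measurable selections that are pointwise dense (Castaing's theorem). It therefore suffices to treat two fixed selections $h(\cdot),h'(\cdot)$ of $K(\alpha(\cdot))$.

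First take $\beta=\pm\delta\mathbf 1_Sh$ with $S$ measurable. Lemma~\ref{lem:increment} shows that the increment of $J$ is $\pm\delta\int_S\cH_a\cdot h+o(\delta)$. Hence $\cH_a\cdot h=0$ a.e., and likewise $\cH_a\cdot h'=0$ a.e.

Now fix $s_0<T$ with $t<r_0:=D(s_0)<s_0$. We require that $s_0$ and $r_0$ be Lebesgue points of $\alpha,h,h',\dot D$ and $\dot x(D)$, and that $x$ be differentiable at $D(s_0)$ and $D(r_0)$. This excludes only a null set. Put
\[
d_0=\dot D(s_0),\quad b_0=f_a(s_0)h(s_0),\quad b_0'=f_a(r_0)h'(r_0),\quad k=\tau_z(s_0)\cdot b_0 .
\]
Let $\mathcal V\subset C_c^\infty(0,1)$ be a subspace of dimension $2n+1$. For $\varphi\in\mathcal V$, extended by zero, set $\psi=\dot\varphi$ and
\[
\beta(s)=\lambda\,\dot\varphi\Bigl(\frac{s-s_0}{\eps}\Bigr)h(s)+\lambda'\,\dot\psi\Bigl(\frac{s-r_0}{d_0\eps}\Bigr)h'(s).
\]
For small $\eps$ the two summands are supported in the disjoint windows $I_\eps=[s_0,s_0+\eps]$ and $I'_\eps=[r_0,r_0+d_0\eps]$. The requirement that $f_a\beta$ have zero integral over each window consists of $2n$ linear conditions on $\varphi$. We choose a solution $\varphi_\eps$ with $\int\dot\varphi_\eps^2=1$, independently of $\lambda,\lambda'$. Along a subsequence, $\varphi_\eps$ converges in $\mathcal V$, and from now on $\varphi,\psi$ denote the limits. If $\lambda,\lambda'$ are small and fixed, $\alpha+\beta$ is admissible and $J(\alpha+\beta)\ge J(\alpha)$.

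The function $\xi^0$ is $O(\eps)$ and vanishes outside the windows. By \eqref{eq:xi}, $\xi=\xi^0+O(\eps^2)$ and $\int\|\dot\xi\|=O(\eps)$. Thus the remainder in \eqref{eq:increment} is $o(\eps^2)$. By \eqref{eq:R}, so is the integral outside the windows. Moreover, locally uniformly in $\theta\in\R$,
\[
\xi(s_0+\eps\theta)=\eps\lambda\varphi(\theta)b_0+o(\eps),\qquad
\xi(r_0+d_0\eps\theta)=\eps d_0\lambda'\psi(\theta)b_0'+o(\eps).
\]

On $I'_\eps$, both $D$ and $\tilde D$ are within $O(\eps)$ of $D(r_0)<r_0$, near which $\xi$ vanishes. Hence $\zeta=-(\tau_z\cdot\xi)\dot x(D(r_0))+o(\eps)$, and $\int_{I'_\eps}\|R\|=o(\eps^2)$. Up to $o(\eps^2)$, the other terms give a multiple of $\int\psi\dot\psi=0$.

On $I_\eps$, write $s=s_0+\eps\theta$ and $\Theta=\theta-\lambda k\varphi(\theta)/d_0$. Then $D=r_0+d_0\eps\theta+o(\eps)$ and $\tilde D=r_0+d_0\eps\Theta+o(\eps)$. Consequently, in $L^1(0,1)$,
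\[
\frac{\zeta}{\eps}\to d_0\lambda'\psi(\Theta)b_0'-\lambda k\varphi\,\dot x(r_0),\qquad
\frac R\eps\to d_0\lambda'\bigl(\psi(\Theta)-\psi(\theta)\bigr)b_0',
\]
and both quotients are uniformly bounded. We have $\int\varphi\dot\varphi=0$. Also $\int_0^1\psi(\Theta)\dot\Theta=\int_0^1\psi$, which means that
\[
\int_0^1\bigl(\psi(\Theta)-\psi(\theta)\bigr)\,d\theta=\frac{\lambda k}{d_0}\int_0^1\psi(\Theta)\dot\varphi\,d\theta .
\]
Collecting the terms, we obtain
\[
0\le\lim\frac{J(\alpha+\beta)-J(\alpha)}{\eps^2}
=\lambda\lambda'\,\bigl[d_0\cH_{ya}(s_0)h(s_0)+k\cH_y(s_0)\bigr]\cdot b_0'\int_0^1\psi(\Theta)\dot\varphi\,d\theta .
\]
The last integral tends to $1$ as $\lambda\to0$, and $\lambda'$ may have either sign. This proves \eqref{eq:goh}.
\end{proof}

\begin{remark}
Suppose that $m=1$ and that $f_a,L_a$ do not depend on $y$. Then $\cH_{ya}=0$, and \eqref{eq:goh} is empty for a prescribed delay. For a state-dependent delay it limits the length of singular arcs. Let $\alpha\in\operatorname{int}A$ on $(s_1,s_2)$, and suppose that $\tau_z\cdot f_a$ and $\cH_y\cdot f_a(D)$ are nonzero at the points of this interval where $D>s_1$. Since $\tau_z\neq0$ forces $\tau>0$, the theorem shows that there are no such points. Hence $s_2-s_1\le\tau(s_2,x(s_2))$.
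\end{remark}

\begin{corollary}[Failure of freezing]\label{cor:steady}
Let Assumption~\ref{ass:steady} hold with $\eta>0$ and $\kappa\ne0$. The control $\alpha=0$ is a local minimizer if $T<\tau_0$, and it is not one if $T>\tau_0$.
\end{corollary}

\begin{proof}
If $T<\tau_0$ and the control is small, then $D<0$ on $[0,T]$. Thus $y=0$, and \eqref{eq:cost} gives $J\ge0=J(0)$.

Let $T>\tau_0$. Along the steady state $D(s)=s-\tau_0$, $g_z=\bar p$ and $g_w=G_z(0)\mathbf 1_{[-\tau_0,0]}$. Since $U$ is minimal at the origin, $p=\bar p$ gives $\cH_y=-\cH_z=G_z(0)$. Hence $p\equiv\bar p$ solves \eqref{eq:adjoint}. The left-hand side of \eqref{eq:goh} equals $\eta\kappa hh'$ on $(\tau_0,T)$, so the condition fails.
\end{proof}

For fixed $\eta>0$ and $T>\tau_0$, the steady state remains non-optimal after a sufficiently small term $\mu a^2$ is added to $L$, while it remains optimal for the frozen delay. Thus strong convexity in the control does not by itself justify freezing.

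\section{A weighted isoperimetric inequality}\label{sec:iso}

The last integral in \eqref{eq:cost} is an area swept by the plane curve $(G(y),\sigma(x))$. In this section we bound such areas sharply.

Fix $c_1,c_2\in(-1,1)$ with $c_1=c_2$ or $c_1=0$. A Lipschitz curve $\Gamma(\theta)=(u(\theta),v(\theta))$ is \emph{admissible} if
\[
|\dot u|+c_1\dot u\le1,\qquad|\dot v|+c_2\dot v\le1\qquad\text{a.e.}
\]
Put $m_i^\pm=1/(1\pm c_i)>\frac12$. The admissible velocities form the rectangle with vertices
\[
e_1=(-m_1^-,m_2^+),\quad e_2=(-m_1^-,-m_2^-),\quad e_3=(m_1^+,-m_2^-),\quad e_4=(m_1^+,m_2^+).
\]

In the application, the same trajectory supplies $v$ and, one delay later, $u$. We may therefore divide the cost $z^2+\frac3{16}$ between the two coordinates as we wish. We choose a division adapted to the speed bounds.

In both of our cases $m_2^\pm+m_1^\mp>\frac32$. Hence there are $k_\pm\in(\frac12,1)$ with
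\[
k_\pm<m_2^\pm,\qquad\tfrac32-k_\pm<m_1^\mp .
\]
Let $r=\frac34$. Define $w_1$ by $w_1(0)=0$ and
\[
w_1'(-r)=-k_-,\qquad w_1'(0)=\tfrac12(k_--k_+),\qquad w_1'(r)=k_+,
\]
with $w_1'$ affine on $[-r,0]$ and on $[0,r]$. On $[-r,r]$ put $w_2(z)=z^2+\frac3{16}-w_1(z)$. Extend both functions beyond $\pm r$ by their tangent lines.

The two values of $w_1''$ in $(-r,r)$ are $\frac23(3k_\pm-k_\mp)\in(\frac13,\frac53)$, and $\int_{-r}^rw_1'=0$. Thus $w_1,w_2$ are convex and $C^1$, they are strictly convex on $[-r,r]$, and
\begin{equation}\label{eq:split}
w_i(r)=w_i(-r),\qquad w_1(z)+w_2(z)\le z^2+\tfrac3{16}\quad\text{for all }z\in\R.
\end{equation}
The weight $W(u,v):=w_1(u)+w_2(v)$ satisfies, with a uniform margin,
\begin{equation}\label{eq:slopes}
-m_2^-<W_u<m_2^+,\qquad-m_1^+<W_v<m_1^- .
\end{equation}
Define the action of a curve by
\[
\mathcal I_W(\Gamma)=\int W(\Gamma(\theta))\,d\theta-\int_\Gamma u\,dv .
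\]
A \emph{cycle} is a nonconstant closed curve that moves with the velocities $e_1,\dots,e_4$, in this order, for times $t_1,\dots,t_4\ge0$.

\begin{lemma}\label{lem:cycles}
We have $\inf W>0$, and every cycle has nonnegative action. Exactly one cycle $\Gamma_*$ has zero action. It has duration $3$ and area $\frac98$, both of its coordinates range over $[-r,r]$, and $t_1=\frac34(1-c_1)(1+c_2)$. Any sequence of cycles whose action per unit time tends to zero converges to $\Gamma_*$.
\end{lemma}

\begin{proof}
Each coordinate of a cycle rises once and falls once, at full speed. If its range has length $2\ell$, the duration is $2\ell(1+c_i)+2\ell(1-c_i)=4\ell$. Hence the two ranges are $[u_0-\ell,u_0+\ell]$ and $[v_0-\ell,v_0+\ell]$ with the same $\ell$. Each coordinate is uniformly distributed in time over its range.

Define $\Delta$ by $t_1=\ell(1-c_1)(1+c_2)+\Delta$. From $t_1+t_2=2\ell(1-c_1)$ and $t_2+t_3=2\ell(1-c_2)$ we get
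\[
t_2=\ell(1-c_1)(1-c_2)-\Delta,\qquad t_3=\ell(1+c_1)(1-c_2)+\Delta .
\]
The diagonals of the enclosed quadrilateral are
\[
t_1e_1+t_2e_2=\Bigl(-2\ell,\frac{2\Delta}{1-c_2^2}\Bigr),\qquad
t_2e_2+t_3e_3=\Bigl(\frac{2\Delta}{1-c_1^2},-2\ell\Bigr).
\]
Its area is half their determinant, namely $2\ell^2-2\Delta^2/((1-c_1^2)(1-c_2^2))$. Therefore
\begin{equation}\label{eq:cycle}
\frac{\mathcal I_W(\Gamma)}{4\ell}=\Phi(u_0,v_0,\ell)+\frac{\Delta^2}{2\ell(1-c_1^2)(1-c_2^2)},
\end{equation}
where
\[
\Phi(u_0,v_0,\ell)=\frac12\int_{-1}^1\bigl[w_1(u_0+\ell z)+w_2(v_0+\ell z)\bigr]\,dz-\frac\ell2 .
\]
The function $\Phi$ is convex on $\R^3$. For $|\ell|\le r$ we have
\[
\Phi(0,0,\ell)=\tfrac13\ell^2+\tfrac3{16}-\tfrac12\ell=\tfrac13(\ell-r)^2 .
\]
By \eqref{eq:split}, the derivatives of $\Phi$ in $u_0$ and $v_0$ vanish at $(0,0,r)$. This point is thus a minimum point, with value zero. It is the only one, by the strict convexity of $w_1,w_2$ on $[-r,r]$. Every minimizing sequence of a convex function on $\R^3$ with a unique minimum point converges to that point. The assertions now follow from \eqref{eq:cycle} and from $W=\Phi(\cdot,\cdot,0)$.
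\end{proof}

\begin{theorem}[Isoperimetric inequality]\label{thm:iso}
Let $\chi\in C_c^1(\R^2;[0,1])$ have support disjoint from $\Gamma_*$; the choice $\chi=0$ is allowed. There is $\delta>0$ such that every closed admissible curve satisfies
\begin{equation}\label{eq:iso}
\mathcal I_W(\Gamma)\ge\delta\int\chi(\Gamma)\,d\theta .
\end{equation}
For an admissible curve with endpoints $P,P'$, the same holds after subtracting $C(1+\|P\|^2+\|P'\|^2)$ from the right-hand side.
\end{theorem}

\begin{proof}
Put $\widetilde W=W-\delta\chi$. By Lemma~\ref{lem:cycles}, the action per unit time has a positive lower bound on the cycles that meet the support of $\chi$. We can therefore fix $\delta>0$ such that $\widetilde W$ is positive, satisfies \eqref{eq:slopes}, and gives nonnegative action to every cycle. We must show that $\mathcal I_{\widetilde W}\ge0$ on all closed admissible curves.

Polygonal interpolation preserves admissibility, and the actions converge as the mesh tends to zero. So let $\Gamma$ be polygonal. After subdivision it is a closed walk in a finite plane graph. It splits into simple closed polygons, segments traversed forth and back, and pauses. The action is additive, and a piece with nonpositive signed area has nonnegative action. We may thus assume that $\Gamma$ is simple and counterclockwise.

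For each $i$, take the supporting line of $\Gamma$ that has direction $e_i$ and has $\Gamma$ on its left. Choose a contact point $P_i$ on it. The four lines bound a convex polygon $Q\supset\Gamma$, whose boundary is traced by a cycle $\Sigma$. A counterclockwise simple closed curve in $Q$ visits its points on $\partial Q$ in counterclockwise order. Hence the points $P_i$ cut $\Gamma$ and $\Sigma$ into consecutive arcs $\Gamma_i$ and $\Sigma_i$ from $P_i$ to $P_{i+1}$. Indices are taken modulo $4$, and both arcs are trivial if $P_i=P_{i+1}$.

Consider the forms
\[
\vartheta_1=-\frac{du}{m_1^-},\quad\vartheta_2=-\frac{dv}{m_2^-},\quad\vartheta_3=\frac{du}{m_1^+},\quad\vartheta_4=\frac{dv}{m_2^+},
\qquad\omega_i=\widetilde W\vartheta_i-u\,dv .
\]
The form $\vartheta_i$ is at most $1$ on admissible velocities. It equals $1$ on $e_i$ and $e_{i+1}$, which are the velocities of $\Sigma_i$. Thus
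\[
\mathcal I_{\widetilde W}(\Gamma_i)\ge\int_{\Gamma_i}\omega_i,\qquad\mathcal I_{\widetilde W}(\Sigma_i)=\int_{\Sigma_i}\omega_i .
\]
The coefficients of $du\wedge dv$ in $d\omega_1,\dots,d\omega_4$ are
\[
\frac{\widetilde W_v}{m_1^-}-1,\qquad-\frac{\widetilde W_u}{m_2^-}-1,\qquad-\frac{\widetilde W_v}{m_1^+}-1,\qquad\frac{\widetilde W_u}{m_2^+}-1,
\]
and they are negative by \eqref{eq:slopes}. The closed curve $\Sigma_i-\Gamma_i$ has winding number $0$ or $1$ at almost every point. Indeed, if the simple arc $\Gamma_i$ is pushed slightly into the interior of $Q$ with its endpoints fixed, this curve becomes a counterclockwise Jordan curve. Green's formula gives $\int_{\Sigma_i}\omega_i\le\int_{\Gamma_i}\omega_i$. Summing over $i$, we obtain $\mathcal I_{\widetilde W}(\Gamma)\ge\mathcal I_{\widetilde W}(\Sigma)\ge0$.

For the last assertion, close the curve by a segment traversed at speed $\frac12$.
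\end{proof}

Now let $c_1=c_2=c$. Denote by $Z=Z_c$ the $3$-periodic \emph{sawtooth} that rises from $-\frac34$ to $\frac34$ with slope $1/(1+c)$ and falls with slope $-1/(1-c)$. We normalize it so that $Z(0)=0$ on a rising branch. With $\phi=\frac34(1-c^2)$, the periodic extension of $\Gamma_*$ is a time translate of $(Z(\cdot+\phi),Z)$. Lemma~\ref{lem:cycles} and an integration by parts give the averages over a period
\begin{equation}\label{eq:means}
\langle Z\rangle=0,\qquad\langle Z^2\rangle=\tfrac3{16},\qquad\langle Z(\cdot\pm\phi)\dot Z\rangle=\pm\tfrac38 .
\end{equation}
A random curve defined on $\R$ is \emph{stationary} if its law is invariant under time translations.

\begin{lemma}[Rigidity]\label{lem:rigidity}
Let $c_1=c_2=c$, and let $\Gamma=(u,v)$ be a stationary random admissible curve. Suppose that $u(0)$ and $v(0)$ have the same law and finite second moment. Then, for either sign,
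\[
\E\Bigl[v(0)^2\pm\int_0^1u\,dv\Bigr]\ge-\frac3{16}.
\]
If equality holds, then $u$ and $v$ are almost surely time translates of $Z$.
\end{lemma}

\begin{proof}
By stationarity, $\E\int_0^1u\,dv=-\E\int_0^1v\,du$. Exchanging $u$ and $v$ if necessary, we treat the minus sign. Apply Theorem~\ref{thm:iso} on $[0,N]$, take expectations, divide by $N$, and let $N\to\infty$. Together with \eqref{eq:split} and the equality of the laws, this gives
\[
\E\Bigl[v(0)^2+\frac3{16}-\int_0^1u\,dv\Bigr]\ge\E\,\mathcal I_W(\Gamma|_{[0,1]})\ge\delta\,\E\chi(\Gamma(0))\ge0 .
\]

Suppose that equality holds. Since $\chi$ is arbitrary, $\Gamma(0)$ lies on $\Gamma_*$ almost surely. By stationarity and continuity, so does the whole curve. Thus $\Gamma=\Gamma_*\circ\Theta$ for a Lipschitz function $\Theta$, and admissibility gives $\dot\Theta\le1$. Let $\Psi$ be a primitive of $W(\Gamma_*)-u_*\dot v_*$, where $\Gamma_*=(u_*,v_*)$. It is $3$-periodic because $\Gamma_*$ has zero action. Hence $\Psi(\Theta(\theta))$ is a bounded function of $\Gamma(\theta)$. Taking expectations in
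\[
\mathcal I_W(\Gamma|_{[0,1]})=\Psi(\Theta(1))-\Psi(\Theta(0))+\int_0^1W(\Gamma)(1-\dot\Theta)\,d\theta
\]
shows that the last integral has mean zero. As $W>0$, we conclude that $\dot\Theta=1$ a.e., almost surely.
\end{proof}

\section{The sawtooth turnpike}\label{sec:turnpike}

We return to Assumption~\ref{ass:steady}, with all data fixed except $\eta$ and $T$. We need the following additional hypotheses.

\begin{assumption}\label{ass:extra}
All derivatives below are taken at the origin.
\begin{enumerate}
\item $\kappa\ne0$ and $b\cdot U_{zy}b=0$.
\item There is a bounded linear functional $\mathcal K$ on $C([-\tau_0,0];\R^n)$ such that the equation
\begin{equation}\label{eq:stable}
\dot e(s)=F_ze(s)+F_ye(s-\tau_0)+(\mathcal Ke_s)\,b
\end{equation}
is exponentially stable.
\end{enumerate}
\end{assumption}

The second condition always holds when $n=1$, since $\mathcal K$ can then be chosen so that $\dot e=-e$. Let $U_2$ be the quadratic Taylor polynomial of $U$ at the origin. It satisfies $U_2(z,y)\ge c_0\|z\|^2$. Set
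\[
q=U_2(b,b)>0,\qquad\nu=\frac{2a_+a_-}{a_++a_-},\qquad c=\frac{a_--a_+}{a_++a_-},\qquad\eps=\frac{|\kappa|\,\eta}{q}.
\]
Then $A=\{a:|a|+ca\le\nu\}$, and $\nu\dot Z$ takes the values $a_+$ and $-a_-$ for $Z=Z_c$. The first condition of Assumption~\ref{ass:extra} gives
\begin{equation}\label{eq:diagonal}
U_2(vb,ub)=q_1v^2+q_2u^2,\qquad q_1+q_2=q.
\end{equation}

\begin{theorem}[Sawtooth turnpike]\label{thm:main}
Let Assumptions~\ref{ass:steady} and~\ref{ass:extra} hold. Then
\begin{equation}\label{eq:limit}
\lim_{\eta\downarrow0,\ T\to\infty}\frac{\rho_\eta(T)}{\eta^2T}=-\frac3{16}\,\frac{\kappa^2\nu^2}{q}.
\end{equation}
Moreover, consider any sequence $\eta\downarrow0$, $T\to\infty$ and any controls with $J(\alpha)\le\rho_\eta(T)+o(\eta^2T)$. Extend their trajectories $x$ to $\R$ by constants. For all $N,\delta>0$, the set of $s\in[0,T]$ at which
\begin{equation}\label{eq:pattern}
\min_{\theta_0}\ \max_{|\theta|\le N}\Bigl\|\frac{x(s+\eps\theta)}{\eps\nu}-Z(\theta+\theta_0)\,b\Bigr\|>\delta
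\end{equation}
has measure $o(T)$.
\end{theorem}

\begin{proof}
Since $q\nu^2\eps^2=\kappa^2\nu^2\eta^2/q$, we have to show that $\rho_\eta(T)/(q\nu^2\eps^2T)\to-\frac3{16}$. Constants below are independent of $\eta$ and $T$. As $F$ is bounded, all trajectories satisfy
\begin{equation}\label{eq:speed}
\|\dot x\|\le C,\qquad|\dot D-1|\le C\eta .
\end{equation}

\emph{Step 1: the upper bound.}
Choose $\eps'=\eps(1+O(\eta))$ with $\tau_0/\eps'\in(\sgn\kappa)\phi+3\mathbb Z$, and let $\nu'=(1-\sqrt\eta)\nu$. Put $x^0(s)=\eps'\nu'Z(s/\eps')b$ for $s\ge0$ and $x^0(s)=0$ for $s\le0$. Let $x$ solve the state equation with the feedback
\[
\alpha(s)=\nu'\dot Z(s/\eps')+\mathcal Ke_s,\qquad e:=x-x^0 .
\]
Consider the largest initial interval on which $\|e\|\le\eta$. There $\alpha$ takes values in $A$ for small $\eta$, because $\mathcal Ke_s=O(\eta)$. Also $x=O(\eta)$, and so $y(s)=x(s-\tau_0)+O(\eta^2)$. Hence
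\[
\dot e(s)=F_ze(s)+F_ye(s-\tau_0)+(\mathcal Ke_s)b+\dot\pi(s)+O(\eta^2),
\]
where $\pi(s)=\int_0^s\bigl(F_zx^0(s')+F_yx^0(s'-\tau_0)\bigr)\,ds'$. Since $\langle Z\rangle=0$, we have $\pi=O(\eta^2)$ uniformly in $s$. Thus $e-\pi$ solves \eqref{eq:stable} with zero history and a forcing term of size $O(\eta^2)$. Exponential stability and variation of constants give $\|e\|\le C\eta^2$. For small $\eta$, the interval is therefore all of $[0,T]$.

For $s>\tau_0$ and $\theta=s/\eps'$, set $\widehat Z(\theta)=Z(\theta-(\sgn\kappa)\phi)$. By \eqref{eq:diagonal}, the total integrand in \eqref{eq:cost} is
\[
\eps^2\nu^2\bigl(q_1Z^2+q_2\widehat Z^2\bigr)+\eta\kappa\eps\nu^2\,\widehat Z\dot Z+o(\eta^2).
\]
On $[0,\tau_0]$ it is $O(\eta^2)$. Using \eqref{eq:means} and $\eta|\kappa|=q\eps$, we obtain
\begin{equation}\label{eq:upper}
\limsup\frac{\rho_\eta(T)}{q\nu^2\eps^2T}\le\frac3{16}-\frac38=-\frac3{16}.
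\end{equation}

\emph{Step 2: rescaling at a random time.}
Take controls as in the second assertion. By \eqref{eq:upper}, eventually $J(\alpha)\le0$. Let $M=\int_0^T\min\{\|x\|^2,1\}\,ds$. Since $G(z)^2\le C\min\{\|z\|^2,1\}$, \eqref{eq:speed} gives $\int_0^TG(y)^2\le CM$. By \eqref{eq:cost} and the Cauchy--Schwarz inequality, $c_0M\le C\eta\sqrt{TM}$. Hence
\begin{equation}\label{eq:apriori}
M+\int_0^TG(y)^2\,ds\le C\eta^2T .
\end{equation}

Let $S$ be uniformly distributed on $[0,T]$. Define random curves by
\[
X_\eta(\theta)=\frac{x(S+\eps\theta)}{\eps\nu},\qquad Y_\eta(\theta)=\frac{x(D(S)+\eps\theta)}{\eps\nu},\qquad\theta\in\R .
\]
By \eqref{eq:speed}, they are uniformly Lipschitz, and the laws of $S$ and $D(S)$ differ by $O(\eta+1/T)$ in total variation. Together with \eqref{eq:apriori}, this makes the pair tight for locally uniform convergence. Passing to a subsequence and using Skorokhod's representation, we may assume that it converges almost surely to a pair $(X,Y)$.

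The curves $X$ and $Y$ have the same law. By \eqref{eq:apriori} and Fatou's lemma, $\E\|X(0)\|^2<\infty$. For bounded $\theta$ we have
\begin{equation}\label{eq:shift}
D(S+\eps\theta)=D(S)+\eps\theta+O(\eta\eps),
\end{equation}
and the laws of $S+\eps\theta$ and $S$ differ by $O(\eps/T)$. Hence $(X,Y)$ is stationary. Finally, $F(0,0)=0$, so the state equation gives $\dot X\in\nu^{-1}Ab$ a.e. The same holds for $Y$.

\emph{Step 3: the limit of the cost.}
The second integrand in \eqref{eq:cost} vanishes on $[0,\eps]$, where $y=0$, and after $T$, where $x$ is constant. Its mean is thus unchanged when $S$ is replaced by $S+\eps\theta$ with $0\le\theta\le1$. Therefore
\[
\frac{J(\alpha)}{q\nu^2\eps^2T}=\frac{\E\,U(\eps\nu X_\eta(0),\eps\nu Y_\eta(0))}{q\nu^2\eps^2}+\frac{\E\,\Xi_\eta}{|\kappa|},
\]
where
\[
\Xi_\eta=\int_0^1\frac{G(y(S+\eps\theta))}{\eps\nu}\ \sigma_z(x(S+\eps\theta))\cdot\dot X_\eta(\theta)\,d\theta .
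\]
By \eqref{eq:shift}, the first factor converges uniformly to $G_z(0)\cdot Y$, while $\dot X_\eta$ converges weakly to $\dot X$. By \eqref{eq:apriori}, the variables $\Xi_\eta$ are bounded in $L^2$, so their means converge as well. Applying Fatou's lemma to the first term, we get
\begin{equation}\label{eq:fatou}
\liminf\frac{J(\alpha)}{q\nu^2\eps^2T}\ge\frac{\E\,U_2(X(0),Y(0))}{q}+\frac1{|\kappa|}\E\int_0^1(G_z(0)\cdot Y)(\sigma_z(0)\cdot\dot X)\,d\theta .
\end{equation}

\emph{Step 4: reduction to the plane.}
By the ergodic theorem, the time averages $\bar X=\lim_{N\to\infty}N^{-1}\int_0^NX$ and $\bar Y=\lim_{N\to\infty}N^{-1}\int_0^NY$ exist. For every $\theta$, they are the conditional expectations of $X(\theta)$ and $Y(\theta)$ given the translation-invariant events. All increments of $X$ and $Y$ are parallel to $b$, so
\[
X=\bar X+vb,\qquad Y=\bar Y+ub .
\]
The curve $(u,v)$ is stationary and admissible with $c_1=c_2=c$. Its components have the same law, since they are obtained from $Y$ and $X$ by the same map. Moreover, $u(\theta)$ and $v(\theta)$ are orthogonal in $L^2$ to the components of $\bar X$ and $\bar Y$. By \eqref{eq:diagonal}, the right-hand side of \eqref{eq:fatou} equals
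\[
\frac{\E\,U_2(\bar X,\bar Y)}{q}+\E\Bigl[v(0)^2+(\sgn\kappa)\int_0^1u\,dv\Bigr].
\]
By Lemma~\ref{lem:rigidity}, this is at least $c_0q^{-1}\E\|\bar X\|^2-\frac3{16}$. The argument applies to every subsequence, so with \eqref{eq:upper} it proves \eqref{eq:limit}.

It also shows that $\bar X=0$ and that equality holds in Lemma~\ref{lem:rigidity}. Thus every limit $X$ is almost surely a time translate of $Zb$. The left-hand side of \eqref{eq:pattern} at $s=S$ is a continuous function of $X_\eta$ that vanishes on these translates. It therefore tends to zero in probability, which is the second assertion.
\end{proof}

If $b\cdot U_{zy}b\ne0$, Corollary~\ref{cor:steady} still applies, but the planar problem acquires a term in $uv$. We have not determined the sharp constant in that case.

\begin{remark}[Harvesting]
Consider $\dot x=B(x(D))-M(x)-h$ with harvest rate $h\in[0,\bar h]$, where $B$ and $M$ are $C^2$, bounded and Lipschitz. Suppose that $B-M$ attains its maximum $h_*\in(0,\bar h)$ at $x_*$, with $h_*-(B-M)(z)\ge c_0\min\{|z-x_*|^2,1\}$. Suppose also that $B'(x_*)\tau'(x_*)\ne0$. After translating $x_*$ to the origin, our assumptions hold with $L=a=h_*-h$, $\bar p=-1$ and $G=B(x_*)-B$. In the limit of Theorem~\ref{thm:main}, the best mean yield, including the terminal valuation $-g$, exceeds $h_*$ by
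\[
\frac32\,\frac{(B'\tau')^2}{|B''-M''|}\Bigl(\frac{h_*(\bar h-h_*)}{\bar h}\Bigr)^2(1+o(1)).
\]
The stock oscillates with asymptotic period $6|B'\tau'|/|B''-M''|$, all derivatives being taken at $x_*$.

Models derived from a conservation law carry a factor $\dot D$ in front of $B$; see \cite[Section 2.3]{HEW}. With that factor the area term in \eqref{eq:cost} disappears. The formula thus also measures the spurious yield that an optimizer extracts when the factor is omitted.
\end{remark}

\subsection{An exactly solvable model}

Let $n=1$, $A=[-1,1]$, $k>0$, and
\begin{equation}\label{eq:model}
f=a,\qquad L=z^2+k\bigl(\sigma(z)-\sigma(y)\bigr),
\end{equation}
with $\sigma,\tau,g$ as in Assumption~\ref{ass:steady}. Here $\bar p=0$, $U=z^2$ and $G=-k\sigma$. We take for $\sigma$ a truncation of the identity, so that $\eps=k\eta$ and $Z=Z_0$.

\begin{theorem}\label{thm:exact}
In the model \eqref{eq:model}, suppose that $0<\eta<1$, that $|\sigma'|\le1$, and that $\sigma(z)=z$ for $|z|\le\frac34\eps$. Let $\eps'$ be the largest of the numbers $\tau_0/(3j+\frac94)$, $j=0,1,\dots$, that does not exceed $\eps$. There is $C$, independent of $T$, such that
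\[
-\tfrac3{16}\eps^2T-C\le\rho_\eta(T)\le-\tfrac3{16}\bigl(\eps^2-(\eps-\eps')^2\bigr)T+C .
\]
In particular, if $\tau_0\in k\eta(\frac94+3\mathbb Z)$, then $\rho_\eta(T)=-\frac3{16}k^2\eta^2T+O(1)$, and the trajectory $\eps Z(s/\eps)$ is optimal up to an error bounded in $T$.
\end{theorem}

\begin{proof}
For any control, put $V=\sigma(x)/\eps$. This function is bounded, $\eps|\dot V|\le1$, and $\dot D=1-\eta\eps\dot V\ge1-\eta$. Since $|\sigma(z)|\le|z|$, \eqref{eq:cost} gives
\[
J(\alpha)\ge\eps^2\int_0^T\bigl(V^2-\eps V(D)\dot V\bigr)\,ds .
\]
Parametrize the curve $(u,v)=(V(D(s)),V(s))$ by $\theta=D(s)/\eps$. Then $|du/d\theta|\le1$ and
\[
\Bigl|\frac{dv}{d\theta}\Bigr|-\eta\frac{dv}{d\theta}=\frac{\eps|\dot V|-\eta\eps\dot V}{1-\eta\eps\dot V}\le1 .
\]
The curve is thus admissible with $c_1=0$ and $c_2=-\eta$. Theorem~\ref{thm:iso} gives
\[
\eps\int_0^TV(D)\dot V\,ds\le\int_{D(0)}^{D(T)}w_1(V)\,ds+\int_0^Tw_2(V)(1-\eta\eps\dot V)\,ds+C .
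\]
The term $w_2(V)\dot V$ is the derivative of a bounded function. By \eqref{eq:split}, the right-hand side is therefore at most $\int_0^T(V^2+\frac3{16})\,ds+C$. This proves the lower bound.

For the upper bound take $x(s)=\eps'Z(s/\eps')$, along which $\sigma(x)=x$. Put $\theta=s/\eps'$. Once $D(s)>0$, the choice of $\eps'$ gives
\[
v:=x/\eps'=Z(\theta),\qquad u:=y/\eps'=Z\bigl(\theta+\tfrac34-\eta Z(\theta)\bigr).
\]
Thus $u=\frac34-(1-\eta)|v|$ while $v$ rises, and $u=-\frac34+(1+\eta)|v|$ while $v$ falls. Over one period,
\[
\oint u\,dv=\int_{-3/4}^{3/4}\bigl(\tfrac32-2|v|\bigr)\,dv=\tfrac98 .
\]
By \eqref{eq:cost}, the mean cost over a period is $\frac3{16}\eps'^2-\frac38\eps\eps'$. This equals $-\frac3{16}(\eps^2-(\eps-\eps')^2)$, as required.
\end{proof}

\end{document}
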